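# LIPSCHITZ SELECTIONS FOR TAME GENERALIZED EQUATIONS WITH CONDITION NUMBER BELOW TWO

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the adjoint derivative of a multifunction certifies subinvertibility in the sense of King and Rockafellar. Suppose the graph has a tame (for instance, semialgebraic) Lipschitz chart of dimension $d$, and there are $m$ equations. If the condition number of the chart is less than 2, then the inverse has a Lipschitz selection through the given solution. The bound 2 is sharp whenever $d\ge m\ge2$. Under the same hypothesis, solution mappings for continuous perturbations with a strong parameter derivative are semi-differentiable, with a possibly multivalued derivative. Solvability under continuous perturbations is also proved in two further cases: for B-differentiable charts with condition number less than 2, and for tame metrically regular charts when the kernel of the contingent derivative has dimension $d-m$.

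**Keywords:** generalized equations, subinvertibility, coderivatives, Lipschitz selections, o-minimal structures, implicit function theorems.

## 1. Introduction

King and Rockafellar [**9**] study the solutions $x\in\mathbb R^n$ of

$$0\in f(p,x)+N(x)\tag{1.1}$$

near a solution $\bar x$ for the parameter value $\bar p$. They allow $f(p,\cdot)$ to be merely continuous. With $F=f(\bar p,\cdot)+N:\mathbb R^n\rightrightarrows\mathbb R^m$, the model problem is

$$q(x)\in F(x),\tag{1.2}$$

where $q$ is continuous and uniformly small. Their existence hypothesis is that $F$ be *subinvertible* at $(\bar x,0)$. This means that on some ball about $0$ there is a multifunction $G\subset F^{-1}$ with compact graph, nonempty convex values, and $\bar x\in G(0)$. After Remark 4.3 they observe that their derivative assumptions do not imply this, and they anticipate that a condition on an adjoint derivative will take its place.

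The natural candidate is Mordukhovich's condition on the coderivative,

$$0\in D^*F(\bar x|0)(b)\ \Longrightarrow\ b=0,\tag{1.3}$$

which characterizes metric regularity when the graph is locally closed [**13**]. It controls perturbations with small Lipschitz constant. But the map $z\mapsto z^2/|z|$ of the complex plane satisfies (1.3) and is not subinvertible. The adjoint derivative carries more information than its kernel, however, and so we ask: *how well conditioned must it be in order to certify subinvertibility?*

We answer this for multifunctions whose graph has a tame Lipschitz chart of some dimension $d$. The class includes semialgebraic Lipschitz equations, and semialgebraic variational inequalities with Lipschitz data and any number of additional free variables. The condition number of a chart is the ratio of the longest to the shortest of its adjoint vectors. Our main result, Theorem 5.2, says that if this ratio is less than 2, then $F^{-1}$ has a *Lipschitz* selection through $\bar x$. At the value 2, subinvertibility can fail for all $d\ge m\ge2$. Below 2, the differentiation formula of [**9**] holds for (1.1) with neither subinvertibility nor single-valuedness of the derivative assumed (Theorem 6.1).

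Two companion results concern the solvability of (1.2) alone.

- For tame charts no numerical bound is needed. It suffices to have (1.3) and a kernel of the contingent derivative of the classical dimension $d-m$ (Theorem 5.3).
- For charts with condition number below 2, tameness can be replaced by B-differentiability (Theorem 3.2).

A single example built from the Hopf map shows that neither the dimension condition nor the strict bound can be dropped.

Continuous selections are known to exist for metrically regular mappings with convex-valued inverse and their small Lipschitz perturbations (Dontchev [**4**]), and under Clarke's rank condition (Arutyunov, Izmailov and Zhukovskiy [**1**]). Our hypothesis implies neither condition. Metrically regular Lipschitz maps are the local form of the Lipschitz quotients of [**2**]. For *square* systems the constant 2 is already known to force local invertibility. This is due to Maleva [**12**] in the plane, and to Kauranen, Luisto and Tengvall [**8**] for maps of bounded length distortion. For *underdetermined* systems, the closest published work we know is that of Rong and Xu [**16**] and Xu [**18**]. In a general metric setting, they obtain continuous retractions onto fibers, and homotopy lifting for proper maps, when the ratio is at most $1.023^2$. The new step here is to reduce a tame underdetermined system, with arbitrarily small loss in the condition number, to square systems along a well-chosen ray.

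## 2. Charts and Condition Numbers.

Finite-dimensional spaces carry their Euclidean norms, $m\ge1$, and $B(u,r)$ is a closed ball. The *contingent derivative* $DF(\bar x|0)$ is the multifunction whose graph is the contingent cone to $\operatorname{gph}F$ at $(\bar x,0)$. Its inverse is $DF^{-1}(0|\bar x)$. A Lipschitz map $\Psi$ is *B-differentiable* at $z$ if
$$D\Psi(z)(v)=\lim_{t\downarrow0}\,[\Psi(z+tv)-\Psi(z)]/t$$
exists for all $v$. The convergence is then uniform on bounded sets.

A *chart* for $F$ at $(\bar x,0)$ is a bi-Lipschitz homeomorphism $u\mapsto(\xi(u),\Phi(u))$ from a neighborhood of $0$ in $\mathbb R^d$ onto a neighborhood of $(\bar x,0)$ in $\operatorname{gph}F$, with $\xi(0)=\bar x$ and $\Phi(0)=0$. A Lipschitz function has the chart $\xi(u)=\bar x+u$. More generally, let
$$F(x,z)=f(x,z)+N(x),$$
with $f$ Lipschitz and $N$ maximal monotone on $\mathbb R^m$, and let $r=(I+N)^{-1}$. Up to a translation, Minty's parametrization gives the chart
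$$\xi(u,z)=(r(u),z),\qquad \Phi(u,z)=f(r(u),z)+u-r(u).$$

Since a chart is bi-Lipschitz, $F$ is metrically regular at $(\bar x,0)$ if and only if $\Phi$ is metrically regular at $0$. We define the *condition number* of the chart to be the product of the Lipschitz and regularity moduli of $\Phi$. By [**15**, Theorems 9.40 and 9.43],

$$\operatorname{cond}\Phi=\operatorname{lip}\Phi(0)\cdot\operatorname{reg}\Phi(0)=\frac{\max\{|a| : a\in D^*\Phi(0)(b),\ |b|=1\}}{\min\{|a| : a\in D^*\Phi(0)(b),\ |b|=1\}}.\tag{2.1}$$

We take it to be $+\infty$ when (1.3) fails. For a smooth map with surjective Jacobian, it is the ratio of the extreme singular values, and a linear change of chart makes it 1.

It is convenient to normalize. Let $O$ be an open ball in a Euclidean space, or the whole space. We write $\Psi\in\mathcal R_c(O)$ if $\Psi$ is Lipschitz on $O$ with constant $c$ and

$$\Psi(B(u,r))\supset B(\Psi(u),r)\qquad\text{whenever }B(u,r)\subset O.\tag{2.2}$$

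If $\operatorname{cond}\Phi<c$, then a positive multiple of $\Phi$ belongs to $\mathcal R_c(O)$ for a small ball $O$ about $0$. Such a rescaling affects none of our conclusions, and we perform it without comment. Three facts will be used repeatedly.

- **(R1)** The domain of a member of $\mathcal R_c$ has dimension at least that of its target, because Lipschitz maps do not raise Hausdorff dimension.
- **(R2)** If $\Psi\in\mathcal R_c(O)$ is B-differentiable at $z$, then $D\Psi(z)\in\mathcal R_c(\mathbb R^d)$. Indeed, rescalings satisfy (2.2), and (2.2) passes to locally uniform limits by compactness.
- **(R3)** If $A\in\mathcal R_c(\mathbb R^d)$ is invariant under translations from a subspace $T$, then its restriction to $T^\perp$ is in $\mathcal R_c(T^\perp)$. This holds because orthogonal projection is nonexpansive.

We call $F$ *stably solvable* at $\bar x$ if for each neighborhood $U$ of $\bar x$ there is $\varepsilon>0$ such that (1.2) has a solution in $U$ for every continuous $q:U\to B(0,\varepsilon)$. It is stably solvable *at a linear rate* if, for some $M$, one can take $U=B(\bar x,M\varepsilon)$ for all small $\varepsilon$. Both properties pass from $\Phi$ to $F$, since a solution of $\Phi(u)=q(\xi(u))$ gives the solution $x=\xi(u)$ of (1.2).

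Finally, *tame* means definable in a fixed o-minimal structure on the real field. The reader may think of semialgebraic sets and maps. Objects defined from tame ones by first-order formulas are tame. We need three further facts from [**5**].

- **(T1)** A tame function of one variable has one-sided limits in $[-\infty,\infty]$.
- **(T2)** A tame family of nonempty sets has a tame selection.
- **(T3)** Given finitely many tame sets and maps, there is a finite decomposition into $C^1$ cells that is compatible with the sets and on whose cells the maps are $C^1$.

By (T1), a tame Lipschitz map is B-differentiable everywhere, and its B-derivatives are tame. For a tame chart, $(D\xi(0),D\Phi(0))$ is therefore a tame bi-Lipschitz map of $\mathbb R^d$ onto $\operatorname{gph}DF(\bar x|0)$. In particular,

$$\dim DF^{-1}(0|\bar x)(0)=\dim\{u : D\Phi(0)(u)=0\}.\tag{2.3}$$

## 3. The Basic Case.

The number 2 enters through the following proposition. Its proof adapts a classical argument on the dilatation of maps of spheres; compare Olivier [**14**]. For the Brouwer degree and the theorems of Borsuk, see [**3**].

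**Proposition 3.1.** *Let $\Psi\in\mathcal R_c(O)$ map $O\subset\mathbb R^d$ into $\mathbb R^m$, with $c<2$. Suppose that $B(z,2r)\subset O$, and that $z$ is the only point of $B(z,(1+c/2)r)$ at which $\Psi$ takes the value $\Psi(z)$. Then $\Psi(z+v)\ne\Psi(z-v)$ whenever $|v|=r$. Moreover $d=m$, and the degree of $\Psi-\Psi(z)$ on $B(z,r)$ is odd.*

**Proof.** Take $z=0$ and $\Psi(0)=0$. Let $S$ be the sphere $|v|=r$, and put $\mu=\min_S|\Psi|$. Then $\mu>cr/2$. Otherwise (2.2) would give a zero within distance $cr/2<r$ of $S$, and this would be a second zero in $B(0,(1+c/2)r)$.

The map $\phi=\Psi/|\Psi|$ takes $S$ onto the unit sphere. To see this, fix a unit vector $e$ and maximize $|\Psi(u)|$ over the points $u\in B(0,r)$ with $\Psi(u)\in\mathbb R_+e$. By (2.2), a maximizer lies on $S$.

Suppose that $\phi(v)=\phi(-v)=e$, and choose $v'\in S$ with $\phi(v')=-e$. After replacing $v$ by $-v$ if necessary, $v$ and $v'$ are joined in $S$ by an arc of length at most $\pi r/2$. The image of this arc has length at most $c\pi r/2<\pi\mu$. On the other hand, it avoids the open ball of radius $\mu$ and joins points in opposite directions. Radial projection onto the boundary of that ball shows that its length is at least $\pi\mu$. This contradiction proves that $\phi(v)\ne\phi(-v)$ on $S$.

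Consequently $\Psi(v)-\tau\Psi(-v)$ does not vanish on $S$ for $0\le\tau\le1$. At $\tau=1$ this map is odd. The Borsuk–Ulam theorem gives $d\le m$, and (R1) gives equality. Borsuk's theorem on odd maps shows that the degree is odd. □

When solutions are not isolated, we look for a nearby solution at which the derivative splits into a trivial factor and a factor with an isolated zero. The underlying principle, that unique tangents are translation invariant at typical points, is familiar from geometric measure theory; see Le Donne [**10**]. Here it takes a Baire category form.

**Theorem 3.2.** *Let $F$ have a chart at $(\bar x,0)$, not necessarily tame, with $\operatorname{cond}\Phi<2$.*

*(a) If $0$ is an isolated zero of $\Phi$, then $d=m$ and $F$ is stably solvable at $\bar x$ at a linear rate.*

*(b) If $\Phi$ is B-differentiable at each of its nonisolated zeros near $0$, then $F$ is stably solvable at $\bar x$.*

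**Proof.** Let $\Phi\in\mathcal R_c(O)$ with $c<2$. In case (a), (2.2) gives $|\Phi(u)|\ge|u|$ near $0$, and Proposition 3.1 applies to every small ball $B(0,r)$. A continuous perturbation of size less than $r$ does not change the odd degree, so the perturbed equation has a solution in that ball.

For (b), let $Z$ be the zero set of $\Phi$ in an arbitrarily small open ball about $0$ whose closure lies in $O$. If $Z$ has an isolated point, apply the preceding argument there. Otherwise, for $z\in Z$ and small $t>0$, regard $Q_t(z)(v)=\Phi(z+tv)/t$ as a continuous function of $v\in B(0,1)$. For each $i$, the relatively closed sets
$$Z_{ij}=\{z\in Z : \|Q_t(z)-Q_{t'}(z)\|_\infty\le1/i\ \text{ for all }t,t'\in(0,1/j]\},$$
with $j$ large, cover $Z$. By Baire's theorem there is $z\in Z$ such that, for every $i$, some $Z_{ij}$ is a neighborhood of $z$ in $Z$. Put $A=D\Phi(z)$. For $z'\in Z_{ij}$ and $t\le1/j$,
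$$\|Q_t(z')-A\|_\infty\le 2/i+\|Q_{1/j}(z')-Q_{1/j}(z)\|_\infty.$$
Hence $Q_t(z')\to A$ as $t\downarrow0$ and $z'\to z$ in $Z$.

Let $A(a)=0$. By (2.2) there are points $z_t=z+ta+o(t)$ in $Z$. Thus
$$A(v)=\lim_{t\downarrow0}Q_t(z_t)(v)=A(a+v)\qquad\text{for }|v|\le1.$$
By positive homogeneity the identity holds for all $v$. It follows that $T=A^{-1}(0)$ is a subspace and that $A$ is invariant under its translations.

By (R2), (R3) and Proposition 3.1, $T^\perp$ has dimension $m$, and $A$ has odd degree on the unit ball of $T^\perp$. For a fixed small $t$, the map $v\mapsto\Phi(z+tv)$ on this ball therefore has no boundary zeros and has odd degree. Both properties survive all sufficiently small continuous perturbations. □

The hypothesis $DF^{-1}(0|\bar x)(0)=\{0\}$ of [**9**] makes $\bar x$ an isolated solution, by [**9**, Proposition 2.1]. In that setting, part (a) lets the bound on the condition number replace subinvertibility without any differentiability of the chart.

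## 4. Tame Square Systems.

We need two facts about tame systems with as many unknowns as equations. In substance both are known. Discreteness in the first is a case of a theorem of Fusek [**6**], and the local invertibility in the second then follows from [**8**]. We give proofs because we need a radius of invertibility that is uniform over $\mathcal R_c$.

If $A$ is positively homogeneous, Lipschitz, and B-differentiable at $z$, then

$$DA(z)(v+sz)=DA(z)(v)+sA(z)\qquad(s\in\mathbb R).\tag{4.1}$$

This follows by differentiating $A(z+t(v+sz))=(1+ts)\,A\big(z+\tfrac{t}{1+ts}v\big)$ at $t=0$.

**Proposition 4.1.** *Let $\Psi\in\mathcal R_c(O)$ be a tame map from $O\subset\mathbb R^m$ into $\mathbb R^m$, with $c$ arbitrary. At every $u\in O$, the derivative $D\Psi(u)$ vanishes only at the origin, $u$ is isolated in its fiber, and the local degree of $\Psi$ is nonzero.*

**Proof.** Put $A=D\Psi(u)$. If $A(z)=0$ with $z\ne0$, then $DA(z)$ is invariant along $z$ by (4.1). This contradicts (R1)–(R3). Hence every point is isolated in its fiber, so $\Psi$ is discrete as well as open. By the Černavskii–Väisälä theorem [**17**], a continuous, discrete, open map from a domain of $\mathbb R^m$ into $\mathbb R^m$ has local degree everywhere positive or everywhere negative. □

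**Proposition 4.2.** *For each $c\in[1,2)$ there is $\gamma\in(0,1)$ with the following property. If $O\subset\mathbb R^m$ is the open ball of radius $R$ about $0$, and $\Psi\in\mathcal R_c(O)$ is a tame map into $\mathbb R^m$, then*
$$|\Psi(a)-\Psi(b)|\ge|a-b|\qquad\text{for all }a,b\in B(0,\gamma R).$$

**Proof.** Put $\theta=(2+c)/4<1$ and $K=2/(2-c)$. We begin with a claim that applies to any tame member of $\mathcal R_c(O)$.

$(*)$ *If $\Psi(a_0)=\Psi(b_0)$, $\ell_0=|a_0-b_0|>0$, and $B(a_0,(K+1)\ell_0)\subset O$, then $D\Psi(z)$ fails to be injective at some $z\in B(a_0,K\ell_0)$.*

Given distinct points $a_j,b_j$ with the same image, at distance $\ell_j$, let $a_{j+1}$ be their midpoint. Proposition 3.1 with $r=\ell_j/2$ shows that there is $b_{j+1}\ne a_{j+1}$ with $\Psi(b_{j+1})=\Psi(a_{j+1})$ and $\ell_{j+1}\le\theta\ell_j$. The steps $|a_{j+1}-a_j|=\ell_j/2$ sum to at most $K\ell_0$. So all the balls needed lie in $O$, and $a_j$ converges to a point $z$ with $|a_j-z|\le K\ell_j$. The pairs $\big((a_j-z)/\ell_j,\ (b_j-z)/\ell_j\big)$ have a cluster point $(a,b)$. It satisfies $|a-b|=1$ and $D\Psi(z)(a)=D\Psi(z)(b)$, which proves $(*)$.

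Next we show, by induction on $m$, that every tame, positively homogeneous $A:\mathbb R^m\to\mathbb R^m$ in $\mathcal R_c(\mathbb R^m)$ is injective. For $m=1$, a continuous open function is strictly monotone.

Let $m\ge2$ and $z\ne0$. By Proposition 4.1, $A(z)\ne0$. Let $\Pi$ be the orthogonal projection onto $A(z)^\perp$. By (4.1), the map $\Pi\circ DA(z)$ is invariant along $z$. By (R2) and (R3), its restriction to $z^\perp$ is a member of $\mathcal R_c$ between spaces of dimension $m-1$. This restriction is injective by induction, and (4.1) then shows that $DA(z)$ is injective.

It follows from $(*)$ that $A$ is locally injective away from the origin. It is also open, and $|z|\le|A(z)|\le c|z|$ by (2.2). Thus $A$ is a finite covering of $\mathbb R^m\setminus\{0\}$ by itself. For $m\ge3$ this space is simply connected, so there is one sheet. For $m=2$, the image of the unit circle avoids the open unit disk and has length at most $2\pi c<4\pi$. It winds at most once, so again there is one sheet. This completes the induction.

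All derivatives of $\Psi$ are therefore injective. By $(*)$, $\Psi$ is injective on $B(0,\gamma_0R)$, where $\gamma_0=1/(2K+4)$. Set $\gamma=\gamma_0/5$, and let $a,b\in B(0,\gamma R)$. By (2.2) there is $b'$ with $\Psi(b')=\Psi(b)$ and
$$|b'-a|\le|\Psi(a)-\Psi(b)|\le4\gamma R.$$
Then $b'\in B(0,\gamma_0R)$, so $b'=b$. □

## 5. Slices and Selections.

One cannot simply restrict an underdetermined system to a subspace of dimension $m$. The map

$$\Phi(w,u_1,u_2)=(w,\ |u_1|-|u_2|)\tag{5.1}$$

has condition number $\sqrt2$. Yet every plane through the origin contains a line with $w=0$, on which $\Phi$ is even. Clarke's rank condition also fails for this map.

Instead, we move out along a ray in the kernel of the derivative and take slices across that ray. The next proposition shows that a generic ray will do. Its first half is a version of the wing argument used to construct Thom stratifications; compare Loi [**11**].

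**Proposition 5.1.** *Let $\Phi\in\mathcal R_c(O)$ be tame, with $0\in O\subset\mathbb R^d$ and $\Phi(0)=0$. Put $\Phi_t(u)=\Phi(tu)/t$ for $t>0$, and put $\Phi_0=D\Phi(0)$. Let $k=\dim\Phi_0^{-1}(0)$. There are a zero $u_0$ of $\Phi_0$ and a subspace $E$ of dimension $d-k$ with the following property.*

*For every $\varepsilon\in(0,1)$ there are $\delta,t_0>0$ such that the slices*
$$S_t(v)=\Phi_t(u_0+v),\qquad v\in O_\delta=\{v\in E : |v|<\delta\},$$
*satisfy $(1-\varepsilon)^{-1}S_t\in\mathcal R_{c/(1-\varepsilon)}(O_\delta)$ for $0\le t\le t_0$, and $S_0$ vanishes only at $0$.*

**Proof.** If $k=0$, the cone $\Phi_0^{-1}(0)$ is $\{0\}$, and we take $u_0=0$ and $E=\mathbb R^d$. Let $k\ge1$. By (T3), some relatively open subset of $\Phi_0^{-1}(0)$ is the image of a tame $C^1$ embedding $\zeta$ of an open box $W\subset\mathbb R^k$. Define the tame function
$$\eta(w)=\limsup_{t\downarrow0,\ u\to\zeta(w)}\ \big\|\nabla\Phi(tu)\,\nabla\zeta(w)\big\|,$$
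where the limit is taken over pairs $(t,u)$ for which $\Phi$ is differentiable at $tu$. We claim that $\eta$ vanishes somewhere.

Suppose not. By (T3) we may shrink $W$ so that $\eta>\alpha$ on $W$, for some $\alpha>0$. Let $X(w,t)$ be the set of $u$ such that $\Phi$ is differentiable at $tu\in O$ and $\|\nabla\Phi(tu)\nabla\zeta(w)\|>\alpha$. For each $w$, the distance from $\zeta(w)$ to $X(w,t)$ has lower limit $0$ as $t\downarrow0$. By (T1) it has limit $0$.

By (T2) there is a tame choice $u(w,t)\in X(w,t)$ that realizes this distance to within $t$. For each $w$ it is defined for all small $t$, and it converges to $\zeta(w)$. Put $g(w,t)=\Phi_t(u(w,t))$, which converges to $\Phi_0(\zeta(w))=0$. Apply (T3), and take a cell lying immediately above an open subset of $W\times\{0\}$. After shrinking $W$, we may then assume that $u$ and $g$ are defined and $C^1$ on $W\times(0,t_1)$.

Let $\psi$ be any component of $u-\zeta$ or of $g$, so that $\psi(w,t)\to0$ for every $w$. By (T1), each partial derivative $\partial\psi/\partial w_i$ has a limit as $t\downarrow0$. The set of $w$ where this limit is nonzero is covered by the countably many relatively closed sets
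$$\{w : \pm\,\partial\psi/\partial w_i(w,t)\ge1/j\ \text{ for all }t\in(0,1/j)\},\qquad j>1/t_1.$$
None of them has an interior point. Otherwise, integration along a segment in the direction $w_i$ would contradict $\psi\to0$.

By Baire's theorem there is thus a point $w$ at which
$$\nabla_wu(w,t)\to\nabla\zeta(w),\qquad\nabla_wg(w,t)\to0.$$
The chain rule gives $\nabla_wg=\nabla\Phi(tu)\nabla_wu$, and $\|\nabla\Phi\|\le c$. Hence $\nabla\Phi(tu(w,t))\nabla\zeta(w)\to0$. This contradicts $u(w,t)\in X(w,t)$ and proves the claim.

Choose $w$ with $\eta(w)=0$. Let $u_0=\zeta(w)$, let $T$ be the range of $\nabla\zeta(w)$, and let $E=T^\perp$. Given $\varepsilon$, choose $\delta$ and $t_0$ so small that the following hold on the open ball $V$ of radius $\delta$ about $u_0$:

- $\Phi_t\in\mathcal R_c(V)$ for $0\le t\le t_0$;
- $\|\nabla\Phi_t(u)|_T\|\le\varepsilon$ at all points $u\in V$ of differentiability, for $0<t\le t_0$;
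- $u_0$ is the only zero of $\Phi_0$ in $V\cap(u_0+E)$.

The last requirement can be met because, near $u_0$, the zero set is a $C^1$ manifold with tangent space $T$. By the theorems of Rademacher and Fubini, and by continuity,

$$|\Phi_t(u)-\Phi_t(u')|\le\varepsilon|u-u'|\qquad\text{if }u,u'\in V\text{ and }u-u'\in T.\tag{5.2}$$

Letting $t\downarrow0$ gives the same inequality for $t=0$.

It remains to verify (2.2) for the slices. Suppose the closed ball of radius $r$ about $v_0$ in $E$ lies in $O_\delta$, and let $|y-S_t(v_0)|\le(1-\varepsilon)r$. Given $v_j$, put $\rho_j=|y-S_t(v_j)|$. Choose $u'$ with $\Phi_t(u')=y$ and $|u'-u_0-v_j|\le\rho_j$, and let $v_{j+1}$ be the projection of $u'-u_0$ onto $E$. Then $|v_{j+1}-v_j|\le\rho_j$, and $\rho_{j+1}\le\varepsilon\rho_j$ by (5.2). Since $\sum\rho_j\le r$, all the points used stay in $B(u_0+v_0,r)\subset V$. The sequence $v_j$ converges to a solution of $S_t(v)=y$ within distance $r$ of $v_0$. □

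We can now prove the main result.

**Theorem 5.2.** *Let $F$ have a tame chart of dimension $d$ at $(\bar x,0)$, with $\operatorname{cond}\Phi<2$. Then there is a Lipschitz function $x(\cdot)$ on a neighborhood of $0$ in $\mathbb R^m$ such that*
$$x(0)=\bar x,\qquad y\in F(x(y)).$$
*In particular, $F$ is subinvertible at $(\bar x,0)$. Moreover, $\dim DF^{-1}(0|\bar x)(0)=d-m$.*

**Proof.** Let $\Phi\in\mathcal R_c(O)$ with $1\le c<2$. Apply Proposition 5.1 with $\varepsilon$ so small that $c'=c/(1-\varepsilon)<2$. This forces $\varepsilon<1/2$. The slice $S_0$ has an isolated zero, so Proposition 3.1 gives $\dim E=m$. In view of (2.3), this is the last assertion.

Let $\gamma$ be the constant of Proposition 4.2 for $c'$, and put $\rho=\gamma\delta$. For $0\le t\le t_0$,

$$|S_t(v)-S_t(v')|\ge\tfrac12|v-v'|\qquad(v,v'\in E,\ |v|,|v'|\le\rho).\tag{5.3}$$

The image under $S_t$ of this ball of radius $\rho$ contains $B(S_t(0),\rho/2)$. Since $S_t(0)\to0$, we may decrease $t_0$ so that the image contains $B(0,\rho/4)$.

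For $0<|y|\le\rho t_0/4$, set $t(y)=4|y|/\rho$. Solving $S_{t(y)}(v)=y/t(y)$ and rescaling, we find a unique $w(y)\in E$ such that
$$|w(y)|\le\rho\,t(y),\qquad\Phi\big(t(y)u_0+w(y)\big)=y.$$
Set $t(0)=0$ and $w(0)=0$.

Now let $|y'|\le|y|$ with $y\ne0$, and abbreviate the corresponding values by $t,w$ and $t',w'$. Both $w$ and $w'$ have norm at most $\rho t$. Therefore (5.3) gives
$$\tfrac12|w-w'|\le|\Phi(tu_0+w)-\Phi(tu_0+w')|\le|y-y'|+c\,|u_0|\,|t-t'|.$$
Since $|t-t'|\le4|y-y'|/\rho$, the map $s(y)=t(y)u_0+w(y)$ is a Lipschitz right inverse of $\Phi$ with $s(0)=0$. Take $x(y)=\xi(s(y))$, and $G(y)=\{x(y)\}$. □

The right inverse $s$ takes its values in the subspace $\mathbb Ru_0+E$, whose dimension is at most $m+1$. Example (5.1) shows that $m$ dimensions are not always enough.

If one wants only solvability, the slices need to be square but need not be invertible. This gives a criterion with no numerical bound.

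**Theorem 5.3.** *Let $F$ have a tame chart of dimension $d$ at $(\bar x,0)$, and let (1.3) hold. Then*
$$\dim DF^{-1}(0|\bar x)(0)\le d-m.$$
*If equality holds, then $F$ is stably solvable at $\bar x$ at a linear rate.*

**Proof.** We have $\Phi\in\mathcal R_c(O)$ for some finite $c$. Apply Proposition 5.1 with $\varepsilon=1/2$. By (R1), $\dim E\ge m$, and by (2.3) this is the stated inequality.

Suppose that $\dim E=m$. By Proposition 4.1, $S_0$ has nonzero degree on the ball of radius $\rho=\delta/2$ in $E$. Let $\mu>0$ be the minimum of $|S_0|$ on the boundary of this ball. For all small $t$, we have $|S_t-S_0|<\mu/2$ on the ball.

Let $q$ be continuous, with $|q|\le\mu t/2$ on $B(0,(|u_0|+\rho)t)$. Then $v\mapsto S_t(v)-q(t(u_0+v))/t$ has the same degree as $S_0$. Hence $\Phi(u)=q(u)$ has a solution with $|u|\le(|u_0|+\rho)t$. □

Theorem 5.2 also has a parametric form, in which the conditioning is measured in the unknowns alone.

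**Corollary 5.4.** *Let $g$ be a tame Lipschitz map from a neighborhood of $(0,0)$ in $\mathbb R^l\times\mathbb R^d$ into $\mathbb R^m$, with $g(0,0)=0$. Suppose there are $\kappa>0$, $c<2$ and an open ball $O$ about $0$ such that $\kappa g(p,\cdot)\in\mathcal R_c(O)$ for all $p$ near $0$. Then $g(p,u)=0$ has a Lipschitz solution $u(p)$ near $p=0$, with $u(0)=0$.*

**Proof.** Let $L$ be a Lipschitz constant of $\kappa g$, and put $\Phi(p,u)=(p,\kappa g(\varepsilon p,u))$. Its Lipschitz modulus is at most $c+\varepsilon L$. A change $(\Delta p,\Delta y)$ in its value can be produced by changing $p$ by $\Delta p$ and then moving $u$ by at most $|\Delta y|+\varepsilon L|\Delta p|$. So its regularity modulus is at most $1+\varepsilon L$. For small $\varepsilon$, Theorem 5.2 gives a Lipschitz right inverse. Let $u(p)$ be its second component at $(p/\varepsilon,0)$. □

## 6. Sensitivity Analysis for Tame Generalized Equations.

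We return to (1.1), with $p$ in an open subset $\Omega$ of a normed space, and we denote the solution set by $J(p)$. As in [**9**], we assume that $f$ is continuous and has a *strong* partial B-derivative $D_pf=D_pf(\bar p,\bar x)$. We use only the following consequence. The map $D_pf$ is continuous and positively homogeneous, and for each $\varepsilon>0$,

$$|f(\bar p+w,x)-f(\bar p,x)-D_pf(w)|\le\varepsilon\|w\|\tag{6.1}$$

for all $w$ near $0$ and $x$ near $\bar x$. Problem (1.2) is the special case in which the parameter is the function $q$ itself.

The mapping $J$ is *semi-differentiable* at $(\bar p,\bar x)$ if, for every $w$, the sets $[J(\bar p+tw')-\bar x]/t$ converge in the Painlevé–Kuratowski sense as $t\downarrow0$ and $w'\to w$. No tameness is required of the perturbed functions $f(p,\cdot)$ in the next theorem.

**Theorem 6.1.** *Let $f:\Omega\times\mathbb R^n\to\mathbb R^m$ be continuous, with a strong partial B-derivative in $p$ at $(\bar p,\bar x)$. Suppose that $F=f(\bar p,\cdot)+N$ has a tame chart of dimension $d$ at $(\bar x,0)$.*

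*(a) If (1.3) holds and $\dim DF^{-1}(0|\bar x)(0)=d-m$, then there is $M$ such that $J(p)$ meets $B(\bar x,M\|p-\bar p\|)$ for all $p$ near $\bar p$.*

*(b) If $\operatorname{cond}\Phi<2$, then the conclusion of (a) holds, $J$ is semi-differentiable at $(\bar p,\bar x)$, and*
$$DJ(\bar p|\bar x)(w)=DF^{-1}(0|\bar x)\big(-D_pf(w)\big).$$
*The right side need not be a singleton.*

**Proof.** Write (1.1) as $q_p(x)\in F(x)$, where $q_p=f(\bar p,\cdot)-f(p,\cdot)$. By (6.1), $|q_p|$ is bounded by a constant multiple of $\|p-\bar p\|$ on a fixed neighborhood of $\bar x$. Thus (a) follows from Theorem 5.3. Under the hypothesis of (b), the assumptions of (a) hold by Theorem 5.2.

Let $t_\nu\downarrow0$ and $w_\nu\to w$. Put $p_\nu=\bar p+t_\nu w_\nu$ and $y=-D_pf(w)$. By (6.1),

$$q_{p_\nu}(\bar x+t_\nu v)/t_\nu\to y\qquad\text{uniformly for }v\text{ in bounded sets}.\tag{6.2}$$

Hence every cluster point of a sequence chosen from the sets $[J(p_\nu)-\bar x]/t_\nu$ lies in $DF^{-1}(0|\bar x)(y)$.

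Conversely, let $v\in DF^{-1}(0|\bar x)(y)$, and put $A=D\Phi(0)$. There is $u$ with $A(u)=y$ and $D\xi(0)(u)=v$. By (R2), the tame map $A$ has condition number less than 2 at $u$. Theorem 5.2 provides a continuous map $s$ on a small ball about $0$, with $s(0)=u$ and $A(s(b))=y+b$. Define
$$H_\nu(b)=\big[\Phi(t_\nu s(b))-q_{p_\nu}(\xi(t_\nu s(b)))\big]/t_\nu.$$
By (6.2), $H_\nu(b)\to b$ uniformly on that ball. Brouwer's theorem, applied to $b\mapsto b-H_\nu(b)$, yields zeros $b_\nu\to0$ of $H_\nu$ for large $\nu$. The points $x_\nu=\xi(t_\nu s(b_\nu))$ belong to $J(p_\nu)$, and $(x_\nu-\bar x)/t_\nu\to v$. □

King and Rockafellar found that continuous perturbations give the same derivative as constant ones when that derivative is single-valued and $F$ is subinvertible. Part (b) shows that, for tame charts with condition number below 2, both of these assumptions can be removed.

## 7. Sharpness of the Bound.

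Define $\sigma:\mathbb C\to\mathbb C$ and $h:\mathbb C^2\to\mathbb C\times\mathbb R$ by
$$\sigma(z)=\frac{z^2}{|z|},\qquad h(z_1,z_2)=\frac{\big(2z_1\bar z_2,\ |z_1|^2-|z_2|^2\big)}{\sqrt{|z_1|^2+|z_2|^2}},$$
with value $0$ at the origin. Both maps are semialgebraic and positively homogeneous, and both preserve the norm. Away from the origin they are smooth, with singular values $1,2$ for $\sigma$ and $1,2,2$ for $h$. So both are Lipschitz with constant 2.

A segment in the target that avoids the origin lifts, from any preimage of its initial point, to a curve no longer than itself. One simply follows vectors orthogonal to the kernel of the Jacobian. A segment through the origin lifts along rays. Hence $\sigma$ and $h$ belong to $\mathcal R_2$. This class is closed under Cartesian products and under the addition of unused variables. The listed singular values show that each example below has condition number exactly 2.

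**Example 7.1.** For $d\ge m\ge2$, let
$$F(z,w,u)=(\sigma(z),w),\qquad(z,w,u)\in\mathbb C\times\mathbb R^{m-2}\times\mathbb R^{d-m}.$$
A convex subset of a fiber has only one $z$-component. A multifunction $G$ as in the definition of subinvertibility would therefore give a continuous right inverse of $\sigma$ near $0$. This would provide a continuous square root on a circle about the origin, which is impossible. So $F$ is not subinvertible at the origin, and the bound in Theorem 5.2 is sharp in all these dimensions. Theorem 5.3 still applies to this map.

**Example 7.2.** Let $F=h\times\sigma:\mathbb R^6\to\mathbb R^5$. It maps $S^5$ into $S^4$, and
$$F=(h\times I)\circ(I\times\sigma).$$
The map $I\times\sigma$ has degree 2 on $S^5$, so the homotopy class of $F|_{S^5}$ is twice an element of $\pi_5(S^4)$. This group has order two [**7**]. Hence $F|_{S^5}$ extends to a continuous map $\psi:B(0,1)\to S^4$.

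For $\varepsilon>0$, put $q(x)=F(x)-\varepsilon\psi(x/\varepsilon)$ when $|x|\le\varepsilon$, and $q(x)=0$ otherwise. Then $q$ is continuous and $|q|\le2\varepsilon$, but $F(x)=q(x)$ has no solution anywhere.

Here (1.3) holds, and so does the condition $DF^{-1}(0|0)(0)=\{0\}$ of [**9**]. The kernel has dimension $d-m-1$. Thus the dimension condition cannot be omitted from Theorem 5.3, and the inequality in Theorems 3.2 and 6.1(b) must be strict. Adding identity components and unused variables gives examples that are not stably solvable for all $d>m\ge5$.

The scope of the results should be kept in mind. The selection theorem is proved for tame charts only, and Proposition 5.1 uses tameness in an essential way. Sharpness of the constant for stable solvability has been shown only when $d>m\ge5$. We do not know whether B-differentiability can be removed from Theorem 3.2(b) while keeping the constant 2.
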